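\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{From message passing to PSPACE-completeness: worst-case thresholds for stationary states of fully asymmetric and almost symmetric Ising networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the stationary magnetizations of a kinetic Ising model on a locally tree-like network can be computed, in the worst case over bounded couplings and external fields. Parallel and random sequential updates are both treated. For fully asymmetric networks with at most $d\ge3$ inputs and outputs per spin, estimation is PSPACE-complete below the critical temperature of the ferromagnet on the directed Bethe lattice, even at logarithmic girth. For $d$ larger than an absolute constant this threshold is exact: at all higher temperatures the dynamic cavity method converges, with an error exponentially small in the girth. For symmetric networks of degree $d$ perturbed by weak, possibly long-ranged, non-reciprocal couplings, there is a similar dichotomy for every $d\ge3$, at the equilibrium threshold $(d-1)\tanh\beta=1$. In the hard phases no efficiently computable analogue of the Boltzmann weight exists, unless the polynomial hierarchy collapses.
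\end{abstract}

\maketitle

\section{Introduction}

A system in equilibrium comes with a formula for the weight of each configuration. On sparse graphs it is also understood when that formula can be turned into numbers. For the antiferromagnetic Ising model of bounded degree, algorithms related to Belief Propagation (BP) work above the critical temperature of the Bethe lattice, and approximation is NP-hard below it~\cite{weitz,sst,sly,slysun,gsv}.

Without detailed balance no such formula is known. Neri and Boll\'e~\cite{neri} and Aurell and Mahmoudi~\cite{am} nevertheless obtained message-passing schemes for the stationary states of asymmetric kinetic Ising models. In~\cite{am} the scheme matched simulations at high temperature, failed in several cases at low temperature, and its phase diagram was left open. Two questions follow. Down to which temperature is the scheme guaranteed to be right? Beyond that temperature, could another method take its place? We answer both, in the worst case, at the two ends of the asymmetry range.

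The argument has two halves. At high temperature the cavity equations contract in a suitable metric, and the stationary state is enclosed between two solutions on a tree. At low temperature a layer of spins amplifies a small magnetization. However slight the gain, such layers can be assembled into reliable gates, a clock and a computer. This does not yet determine the stationary state, which could be dominated by spurious long-lived states. We therefore add small groups of free spins whose fluctuations cannot disturb a working computer, but occasionally repair a broken one.

There are three results. The first concerns fully asymmetric networks of degree $d\ge3$ and large girth. Their stationary magnetizations are PSPACE-complete to estimate as soon as the ferromagnet on the directed Bethe lattice orders. For large $d$, the dynamic cavity method is accurate all the way down to that temperature. The second concerns symmetric networks of large girth with a weak non-reciprocal perturbation, which may be long-ranged. Ordinary BP is accurate above the equilibrium critical temperature, and below it an arbitrarily weak perturbation makes the problem PSPACE-complete. The third is that the hard phases have no efficiently computable stationary weight, unless the polynomial hierarchy collapses. The hard networks are specially constructed; we make no hardness claim for random ensembles.

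Section~\ref{sec:model} reviews earlier work, defines the model and states the theorems. Section~\ref{sec:high} treats high temperature. Section~\ref{sec:gates} constructs the gates, and Section~\ref{sec:stat} finds the stationary state of the computer. Section~\ref{sec:concl} lists what remains open. Two estimates are proved in the Appendix.

\section{The diluted asymmetric (kinetic) Ising model}
\label{sec:model}

Derrida, Gardner and Zippelius~\cite{dgz} observed that the dynamics of a diluted, fully asymmetric network closes on single-spin quantities. Partial asymmetry was studied by generating functionals in~\cite{hatchett}. The cavity method on spin histories appears in~\cite{kanoria,neri,am}, and a recent continuous-time formulation is~\cite{metz}. The critical point of the ferromagnet on a directed tree is known from~\cite{neri,godreche}; see also~\cite{mozeika}, on noisy majority formulas.

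Computing with bundles of noisy elements goes back to von Neumann~\cite{vn}, and the use of expanders for it to Pippenger~\cite{pipp}. Exact noise thresholds for formulas, with a fixed error probability per gate, were found in~\cite{hw,es}. G\'acs~\cite{gacs} built reliable asynchronous automata at small noise. PSPACE-hardness is known for testing convergence of Markov chains given by arbitrary circuits~\cite{bbm}, and for invariant measures of maps with very small noise~\cite{brs}. Here the update rule and the degree are fixed, and the noise is allowed to approach its critical value.

There are $N$ spins $\sigma_i=\pm1$, with effective fields
\[
h_i=\sum_{j\ne i}J_{ij}\sigma_j+\theta_i .
\]
Spin $j$ is an \emph{input} of $i$ if $J_{ij}\neq0$. An update sets $\sigma_i=\mathrm{sign}(\tanh\beta h_i-\zeta)$, with a fresh $\zeta$ uniform on $[-1,1]$. In \emph{parallel} dynamics all spins are updated at integer times. In \emph{sequential} dynamics each spin is updated at the times of a rate-one Poisson clock, which gives the same stationary state as updating one random spin per step. All statements hold for both rules. We write $m_i$ for the mean of $\sigma_i$ in the unique stationary state $P_{\rm st}$.

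We consider two classes of networks, both with arbitrary external fields.
\begin{itemize}
\item \emph{Fully asymmetric}, $\mathcal A(d,r)$. Here $|J_{ij}|\le1$ and $J_{ij}J_{ji}=0$. Each spin has at most $d$ inputs and $d$ outputs, and the underlying undirected graph has girth greater than $2r$.
\item \emph{Almost symmetric}, $\mathcal S(d,r,\delta)$. Here $J=J^0+J^1$. The matrix $J^0$ is symmetric, $|J^0_{ij}|\le1$, and its graph has maximum degree at most $d$ and girth greater than $2r$. Every row and column of $J^1$ has absolute sum at most $\delta$.
\end{itemize}

On a fully asymmetric network the dynamic cavity method~\cite{neri,am} iterates the map
\begin{equation}
\Phi_i(x)=\sum_{\sigma}\ \prod_{j}\frac{1+x_j\sigma_j}{2}\ \tanh\beta h_i(\sigma),\qquad x\in[-1,1]^N,
\label{eq:Phi}
\end{equation}
where only the inputs of $i$ need be summed over. Let $Y$ be a sum of $d$ independent uniform signs, and put
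\begin{equation}
\lambda=\lambda_d(\beta)=\E\,[Y\tanh\beta Y].
\end{equation}
For $d\ge3$ the equation $\lambda_d(\beta)=1$ has a unique solution $\beta_c(d)$, the critical point of the directed Bethe lattice. For example $\beta_c(3)\approx0.475$, and $\beta_c(d)=d^{-1}+d^{-2}+O(d^{-3})$.

The \emph{magnetization problem with gap} $g>0$ is the following. We are given a network with rational parameters and $|\theta_i|\le N$, together with a set of spins. The average of $m_i$ over this set is promised to be at least $g$ or at most $-g$, and we must decide which. In hardness statements $\beta$ is a fixed rational number, and reductions are deterministic and take polynomial time.

\begin{theorem}\label{th:A}
There is an absolute constant $d_0$ such that the following holds for $d\ge3$.

(a) Suppose that $d\ge d_0$ and $\beta<\beta_c(d)$, or that $(d-1)\sinh2\beta<2$. Then there is $\mu=\mu(d,\beta)<1$ such that on every network in $\mathcal A(d,r)$ the map $\Phi$ has a unique fixed point $m^{\rm cav}$, and for all $i$, $x$ and $t$,
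\[
|\Phi^t_i(x)-m_i^{\rm cav}|\le\pi\mu^t,\qquad |m_i-m_i^{\rm cav}|\le\pi\mu^r .
\]

(b) Suppose that $\beta>\beta_c(d)$. There is $g=g(d,\beta)>0$ such that, for every $r$, the magnetization problem with gap $g$ on $\mathcal A(d,r)$ is PSPACE-complete. It remains so for $r=c\log N$, with some $c=c(d,\beta)>0$.
\end{theorem}

\begin{theorem}\label{th:S}
Let $d\ge3$ and $\mu=(d-1)\tanh\beta$.

(a) If $\mu<1$, then on every network in $\mathcal S(d,r,\delta)$,
\[
|m_i-m_i^{\rm BP}|\le C(d,\beta)\,(\delta+\mu^r),
\]
where $m^{\rm BP}$ is given by the unique BP fixed point for $J^0$ and $\theta$.

(b) If $\mu>1$, there is $g=g(d,\beta)>0$ such that, for every $r$ and every $\delta>0$, the magnetization problem with gap $g$ on $\mathcal S(d,r,\delta)$ is PSPACE-complete.
\end{theorem}

Thus in the cases (a), message passing reaches any fixed accuracy in linear time once $r$ is large and $\delta$ is small. In the cases (b), one fixed accuracy is out of reach for all $r$ and $\delta$, unless P $=$ PSPACE.

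\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:A}(b) or~\ref{th:S}(b), suppose that a polynomial-time algorithm, given a network and a configuration $\sigma$, outputs a weight $W(\sigma)>0$. Suppose that $W/P_{\rm st}$ varies with $\sigma$ by at most a fixed factor. Then $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.
\end{corollary}

At $\delta=0$ such a weight exists: Boltzmann's for sequential updates, and Peretto's~\cite{peretto} for parallel updates.

\section{The dynamic cavity method at high temperature}
\label{sec:high}

\subsection{Fully asymmetric networks}

A spin responds more strongly to one input when its other inputs fluctuate less, and external fields can suppress those fluctuations. It is therefore not evident that the zero-field ferromagnet is the worst case. As in the potential method for equilibrium models~\cite{sst}, we change the metric. The next lemma is proved in the Appendix.

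\begin{lemma}\label{lem:contr}
For a spin with at most $d$ inputs, $|J_{ij}|\le1$ and any field,
\begin{equation}
\sum_j\sqrt{1-x_j^2}\;|\partial_j\Phi_i(x)|\le\mu\sqrt{1-\Phi_i(x)^2}\qquad\text{for all }x.
\label{eq:contr}
\end{equation}
One may take $\mu=\lambda_d(\beta)$ if $d\ge d_0$ and $\beta\le2/d$. One may take some $\mu(d,\beta)<1$ if $(d-1)\sinh2\beta<2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:A}(a)]
For large $d$ we have $\beta_c(d)\le2/d$, so (\ref{eq:contr}) holds with $\mu<1$ in both cases. It says that $\Phi$ contracts the distance $\max_i|\arcsin x_i-\arcsin x_i'|$ by the factor $\mu$. The cube has diameter $\pi$ in this distance, which gives the fixed point and the first bound.

The directed paths of length at most $r$ ending at $i$ form a tree. Change the signs of its spins so that all its couplings are positive. Run two further processes on this tree, with the same clocks and variables $\zeta$ as the stationary process. One starts from all $+1$ and keeps the spins at depth $r$ frozen; the other does the same with $-1$. Updates are monotone, so these two enclose the stationary process at all times.

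In either tree process, different branches are independent. The means therefore obey exactly $x(t+1)=\Phi(x(t))$, or $\dot x=\Phi(x)-x$ for sequential updates. Level by level they converge, and the limit at the root is $\Phi_i^r$ evaluated on the frozen boundary values. Both limits are within $\pi\mu^r$ of $m_i^{\rm cav}$.
\end{proof}

\subsection{Almost symmetric networks}

On symmetric networks, BP fixed points also solve the time-factorized dynamic cavity equations~\cite{neri,am,three}. We shall use that, for symmetric couplings on a bipartite graph, both update rules have the Gibbs single-spin marginals. Indeed, parallel dynamics then consists of two interleaved Gibbs samplers, each updating the two sublattices in turn.

\begin{proof}[Proof of Theorem~\ref{th:S}(a)]
The BP recursion
\begin{equation}
u_{i\to j}=\beta\theta_i+\sum_{k\ne j}\mathrm{artanh}\big(\tanh\beta J^0_{ik}\,\tanh u_{k\to i}\big)
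\label{eq:BP}
\end{equation}
contracts the maximum norm by $\mu$. Repeat the preceding comparison on the $J^0$-tree of depth $r$ around $i$. In the upper process replace the effect of $J^1$ by an extra field $+\delta$, and in the lower process by $-\delta$. Both are equilibrium ferromagnets on a tree, so (\ref{eq:BP}) gives their root magnetizations. Their messages differ from the fixed point by $O(1)$ next to the boundary. Each level multiplies this difference by at most $\mu$ and adds at most $\beta\delta$. The difference at the root is therefore $O(\delta+\mu^r)$.
\end{proof}

\section{Reliable gates at low temperature}
\label{sec:gates}

From now on we are in the setting of Theorem~\ref{th:A}(b) or~\ref{th:S}(b). Constants $C,c$ may depend on $d$ and $\beta$, and in the second setting on $r$ and $\delta$. Trajectories are defined for all real times; parallel ones are constant between integers.

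A \emph{register} is a set of spins, and its magnetization $M(t)$ is their empirical mean. Registers have size proportional to a large integer $K$. The exceptions are \emph{sources}, which consist of $K_0$ spins without inputs. A \emph{gate of precision} $\ell$ is a subnetwork with an output register. It reads at most four registers through a signal
\begin{equation}
u(t)=\sum_kw_kM_k(t),\qquad \sum_k|w_k|\le1,
\label{eq:u}
\end{equation}
and has a response time $D\le C\ell^2$. Given a level $m_*\in(0,1)$, put $\eta=10^{-4}m_*$. We use two kinds of gate.
\begin{itemize}
\item A \emph{comparator} works at time $t$ if its output satisfies $|M(t)|\le(1+\eta)m_*$, and also $\pm M(t)\ge(1-\eta)m_*$ in case $\pm u\ge e^{-\ell}$ throughout $[t-D,t]$.
\item A \emph{linear gate} works at time $t$ if, with $\|u\|=\sup_{[t-D,t]}|u|$,
\begin{equation}
|M(t)|\le\|u\|+e^{-\ell},\qquad |M(t)-(Ru)(t)|\le C\|u\|^3+e^{-\ell}.
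\label{eq:lin}
\end{equation}
Here $R$ is convolution with a probability distribution of delays, specified below. Its mean is denoted $\bar R$.
\end{itemize}
A gate is \emph{reliable} if, given any history up to a time $t_0$, it works throughout $[t_0+D,t_0+D+1]$ with probability at least
\begin{equation}
1-\exp(-e^{-C\ell}K).
\label{eq:rel}
\end{equation}
This must hold for all fields on the sources, including $\pm\infty$.

A \emph{circuit} is a collection of gates, with feedback allowed, in which each register is read by at most four gates. It may contain registers of input-free spins with $\theta=1$, which supply constants. Each source is read by a single gate, with weight $2e^{-\ell}$, and that gate has $K/K_0\le e^{\ell/2}$.

\begin{proposition}\label{prop}
There is a level $m_*$, bounded below in terms of $d$ and $\beta$ alone, with the following property. Take a circuit with precisions in $[\ell_0,\ell_1]$, where $\ell_0$ is large enough. Let $K\ge e^{C\ell_1}$ be a square divisible by $K_0$. Then a network realizing the circuit with reliable gates can be constructed in time polynomial in $K$ and the number of gates. It belongs to $\mathcal A(d,\lfloor\ell_0/3\rfloor)$ in the first setting and to $\mathcal S(d,r,\delta)$ in the second.
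\end{proposition}

\subsection{Gates in fully asymmetric networks}

Let $S$ be the delay of one update: $Sf(t)=f(t-1)$ for parallel updates, and $Sf(t)=\int_0^\infty e^{-s}f(t-s)\,ds$ for sequential ones. We shall obtain $R=S^n$, where $n=O(\ell)$ depends only on $\ell$. We also allow signals with delayed terms,
\begin{equation}
u=\sum_k\sum_{0\le l<\ell}w_{kl}S^lM_k,\qquad\sum_{k,l}|w_{kl}|\le1.
\label{eq:taps}
\end{equation}

\emph{The scalar map.} Let $\psi(z)$ be the value of (\ref{eq:Phi}) for $d$ unit couplings, zero field and all inputs equal to $z$. It is odd and increasing, and $\psi(z)=\lambda z+O(z^3)$. For $z=\tanh y>0$, the ratio $\psi(z)/(dz)$ is the average of $\tanh(\beta s)/s$ over $s>0$, with weights proportional to $\Pr(Y=s)\,s\sinh(ys)$. For $y'>y$ the ratio $\sinh(y's)/\sinh(ys)$ increases with $s$, while $\tanh(\beta s)/s$ decreases. Hence $\psi(z)/z$ is strictly decreasing.

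It follows that $|\psi(z)|\le\lambda|z|$, and that $\psi$ has a unique positive fixed point $m_*$, which attracts $(0,1]$. Since $\lambda>1$, there is $L_1=O(\ell)$ with
\begin{equation}
|\psi^{L_1}(z)-m_*|\le\eta m_*/2\qquad\text{for }e^{-\ell}/2\le z\le1.
\label{eq:sat}
\end{equation}

\emph{The averaging stage.} For square $K$, the Margulis--Gabber--Galil expander is an explicit symmetric matrix, the average of eight $K\times K$ permutation matrices. Its nontrivial eigenvalues have modulus at most $5\sqrt2/8$~\cite[Theorem 8.2]{hlw}. A power $B$ of it, of order $O(\ell)$, thus satisfies
\begin{equation}
\|Bx-\bar x\|_1\le d^{-L_1}e^{-2\ell}\qquad\text{for }x\in[-1,1]^K.
\label{eq:mix}
\end{equation}
Here $\bar x$ is the mean of $x$, and $\|\cdot\|_1$ is the mean absolute value. The matrix $B$ is an average of $e^{O(\ell)}$ permutations. A source is regarded as a vector of length $K$ by repeating each entry $K/K_0$ times.

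A zero-field spin with one or two inputs responds linearly, because
\begin{equation}
\tanh(b\sigma)=\sigma\tanh b,\qquad \tanh\beta(\sigma+\sigma')=\tfrac12(\sigma+\sigma')\tanh2\beta.
\label{eq:two}
\end{equation}
Let every register spin feed a binary tree of one-input spins. Its first two levels give each reading gate its own subtree, which is complete and of depth $O(\ell)$. For each $v\le K$ let a complete binary tree of two-input spins, of depth $O(\ell)$, collect into a new spin $v$. These trees have unit couplings, and their depths depend only on $\ell$.

For each $v$, each term $(k,l)$ of (\ref{eq:taps}) and each permutation $\Pi$ in $B$, add a directed path of length $\ell+l$. It leads from an unused leaf below spin $\Pi(v)$ of register $k$ to an unused leaf of the collecting tree of $v$. Any remaining collecting leaves have no input. Choose the first coupling of the path so that the product of the factors (\ref{eq:two}) along the whole route equals $\lambda^{-L_0}w_{kl}$ divided by the number of permutations. This is possible with $|J|\le1$ for a suitable $L_0=O(\ell)$.

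\emph{The amplifier.} Above the $K$ spins $v$, place $L$ layers of $K$ zero-field spins. Consecutive layers are joined by $d$ perfect matchings of unit couplings. Take $L=L_0$ for a linear gate and $L=L_0+L_1$ for a comparator. The last layer is the output register.

We choose the matchings last, so that no cycle of length at most $\Lambda=C\ell_1$ in the whole network contains an amplifier link. This is the switching argument of Erd\H{o}s and Sachs~\cite{erdos}. Add links one at a time between unmatched spins at distance greater than $\Lambda$. If this becomes impossible, at most $(2d)^{\Lambda+1}$ spins on each side are unmatched. Take an unmatched pair $i,j$. As $K$ is large, the current matching contains a link $i'\to j'$ at distance greater than $\Lambda$ from both. Replace it by $i\to j'$ and $i'\to j$. A short cycle through a new link would require either a short old path from $\{i,j\}$ to $\{i',j'\}$, or a short old cycle through $i'\to j'$. Neither exists.

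Every other cycle contains one of the added paths, so the girth is at least $\ell_0$. All in-degrees and out-degrees are at most $d$.

\emph{Validity of the cavity equations.} Condition on the history up to $t_0$. Let $x_i(t)$, for all real $t$, be the conditional mean of a spin in an input register. Inside the gate define $x_i=S\Phi_i(x)$ recursively. We claim that at the output, and for $t\in[t_0+D,t_0+D+1]$, these numbers are within $e^{-2\ell}$ of the true conditional means. Here $D$ is a large multiple of $\ell$.

In the averaging stage no independence is needed, by (\ref{eq:two}). For an amplifier spin, put $k=\lfloor\Lambda/2\rfloor-1$. The sets of spins that reach its different inputs by directed paths of length at most $k$ are disjoint, by the choice of matchings. Trace the updates of each input back to $t_0$. The probability that this reaches depth $k$ is at most $(d(D+1))^k/k!$ for sequential updates, and is zero for parallel updates when $k>D+1$. The inputs are therefore independent up to a total variation error $\iota$. Choosing $\Lambda$ after $D$, we can make $\iota\le e^{-C'\ell}$ for any prescribed $C'$.

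Let $T_j$ be a sum of $j$ independent delays. The error at a spin is at most $S$ applied to the sum of the errors at its inputs, plus $2\iota+2\Pr(T_1>t-t_0)$. The gate has depth $O(\ell)$, so the output error is at most
\[
\sum_{j\le C\ell}d^{j}\,\big(2\iota+2\Pr(T_{j+1}>D)\big)\le e^{-2\ell},
\]
as claimed.

\emph{Reduction to one variable.} Let $x^j$ be the vector of the $x_i$ in amplifier layer $j$, and let $\bar u$ be the conditional mean of $u$. Let $n_0$ be the length of a route with $l=0$ through the averaging stage. Define
\begin{equation}
z^0=\lambda^{-L_0}S^{n_0}\bar u,\qquad z^{j+1}=S\psi(z^j).
\label{eq:chain}
\end{equation}
By (\ref{eq:mix}), $\|x^0-z^0\|_1\le\lambda^{-L_0}d^{-L_1}e^{-2\ell}$ at all times. By monotonicity, $z^j$ and all entries of $x^j$ have modulus at most $\lambda^{j-L_0}$. On that range each partial derivative of $\Phi_i$ is at most $(\lambda/d)(1+C\lambda^{j-L_0})$.

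Since the layers are joined by perfect matchings, layer $j<L_0$ multiplies $\sup_t\|x^j-z^j\|_1$ by at most $\lambda(1+C\lambda^{j-L_0})$. The product of these factors is $O(\lambda^{L_0})$. Each later layer multiplies it by at most $d$. Thus $\|x^L-z^L\|_1\le Ce^{-2\ell}$.

Changing the input of (\ref{eq:chain}) by $\Delta u$ changes $z^L$ by at most $d^LS^{n_0+L}|\Delta u|$. This has three consequences.
\begin{itemize}
\item By Lemma~\ref{lem:conc} in the Appendix, with probability (\ref{eq:rel}) the input and output magnetizations stay within $d^{-L}e^{-2\ell}$ of their conditional means. Then $M(t)=z^L(t)+O(e^{-2\ell})$, with the actual signal $u$ in place of $\bar u$.
\item The values of $u$ before $t-D$ may be altered at a cost $O(e^{-2\ell})$.
\item The couplings may be rounded to $O(\ell)$ binary digits.
\end{itemize}

For a linear gate, set $u=0$ before $t-D$. Then $|z^j|\le\lambda^{j-L_0}\|u\|$. The cubic errors, amplified by the remaining layers, sum to at most $C\sum_j\lambda^{2(j-L_0)}\|u\|^3$. This proves (\ref{eq:lin}) with $n=n_0+L_0$.

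For a comparator, $|z^{L_0}|\le1$, so (\ref{eq:sat}) gives the bound on $|M|$. If $u\ge e^{-\ell}$ on $[t-D,t]$, extend this inequality to earlier times. Monotonicity and the cubic estimate give $z^{L_0}\ge e^{-\ell}/2$, and (\ref{eq:sat}) applies again. This proves Proposition~\ref{prop} in the first setting.

\subsection{Gates in almost symmetric networks}

Fix a rational $\kappa>0$ with $\kappa\le\min(1,\beta\delta/4)$. Let $H$ be a finite bipartite $d$-regular graph with unit couplings. Let $f(h)$ be its equilibrium magnetization per spin when every $\beta\theta_i$ equals $h$. The function $f$ is odd, increasing and analytic, and it is concave for $h\ge0$ by the GHS inequality~\cite{ghs}.

Since $(d-1)\tanh\beta>1$, the homogeneous zero-field recursion (\ref{eq:BP}) has a positive fixed point, with a root magnetization $m_{\rm sp}>0$. With any field $h>0$, the recursion started from zero converges to a larger value. By Griffiths' inequality~\cite{griffiths}, deleting bonds can only lower magnetizations in a positive field. Hence $\liminf f(h)\ge m_{\rm sp}$ as the girth of $H$ grows.

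Fix $H$ with girth greater than $2r$ and $f(\kappa m_{\rm sp}/2)>m_{\rm sp}/2$. Then $\psi(z)=f(\kappa z)$ has a unique positive fixed point $m_*>m_{\rm sp}/2$, which attracts $(0,1]$. Moreover $\kappa\chi>1$, where $\chi=f'(0)$.

The registers inside gates now consist of $K$ disjoint copies of $H$, and these copies define $J^0$. The matrix $J^1$ applies to such a register a uniform field $h(t)$ which is a linear combination of magnetizations. Each weight is spread evenly over the spins that are read. Omitting diagonal entries changes the field by $O(1/K)$. A linear gate is one register with $h=u/\chi$. A comparator is a chain of $O(\ell)$ registers with fields $\kappa u,\kappa M_1,\kappa M_2,\dots$. Row sums of $|J^1|$ are at most $\kappa/\beta$, and column sums are at most $4\kappa/\beta\le\delta$. For a source, the column bound uses $2e^{-\ell}|H|K/K_0\le1$.

Let $\mathcal M[h](t)$ be the mean magnetization of one copy of $H$ in a prescribed field $h(\cdot)$ with $|h|\le1$. This finite chain forgets its initial state exponentially fast, uniformly in $h$, by Doeblin's condition. The functional $\mathcal M$ is therefore analytic near zero in the supremum norm. It is also odd and increasing, so
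\begin{equation}
|\mathcal M[h]|\le\chi\sup|h|,\qquad\mathcal M[h]=\chi Rh+O(\sup|h|^3).
\label{eq:resp}
\end{equation}
Here $R$ is a fixed probability distribution with an exponential tail. It has a density for sequential updates, and charges both $1$ and $2$ for parallel updates.

The empirical distribution of the $K$ copies obeys the master equation of one copy in the realized field, up to $O(1/K)$ and a martingale. On a unit time interval the martingale oscillates by at most $e^{-3\ell}$, except with probability $C\exp(-ce^{-6\ell}K)$. This follows from Hoeffding's inequality for parallel updates, and from the exponential martingale bound, with jumps $O(1/K)$ at total rate $O(K)$, for sequential ones. Exponential forgetting sums these errors path by path. After a time $O(\ell)$ we therefore have $M=\mathcal M[h]+O(e^{-2\ell})$, and older values of $h$ matter only within this error.

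Now (\ref{eq:resp}) gives (\ref{eq:lin}). In a comparator, an input that stays above $z$ for a time $O(\ell)$ puts the next register above $\psi(z)-O(e^{-2\ell})$, and likewise for upper bounds. Since $\psi'(0)>1$, a chain of $O(\ell)$ registers takes both $e^{-\ell}$ and $1$ to within $\eta m_*$ of $m_*$, with $D=O(\ell^2)$. Rounding the total weights to precision $e^{-3\ell}$ is harmless. This completes the proof of Proposition~\ref{prop}.

\section{Stationary states that compute}
\label{sec:stat}

Fix an instance of a PSPACE problem, and let $v_*=\pm1$ be its answer. There is a Boolean circuit $F:\{\pm1\}^q\to\{\pm1\}^q$ of polynomial size with the following property: from \emph{every} initial state, the first bit equals $v_*$ after $2^{q+1}$ iterations and ever after. To obtain it, let the state consist of an answer bit, a configuration of the deciding machine, and a counter whose period exceeds its running time. When the counter overflows, $F$ copies the verdict into the answer bit and restarts the machine.

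We build a circuit of gates that iterates $F$. Let $p$ be a large integer, polynomial in the instance size, such that the number of gates is at most $\sqrt p$. All precisions will lie between $4\log p$ and $C\log p$, and $o(1)$ refers to $p\to\infty$. The comparators that read sources are called \emph{controls}, and all other gates are \emph{main} gates.

The first three subsections are deterministic. We assume that, from time $p$ up to a given horizon, all main gates work and the constant registers stay within $1/p$ of $\tanh\beta$. We then say that there is \emph{no fault}. Unless stated otherwise, the magnetization $c(t)\in[-1,1]$ of a control is arbitrary.

\subsection{Slow variables}

Let $M'$ be the output of a comparator, and let $y=M'/m_*$. Put $\gamma=10^{-3}$, and let $\alpha$ be $1/p$ or $\gamma/p$. Take a linear gate of precision $\lceil4\log p\rceil$ that reads its own output $M$, with signal
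\[
u=(1-\alpha)M+\alpha M'/p .
\]
By (\ref{eq:lin}), the suprema $s_k$ of $|M|$ after time $p+kD$ satisfy $s_{k+1}\le(1-\alpha)s_k+\alpha/p+p^{-4}$. So $|M|\le2/p$ after time $p^2$, and from time $p^2+D$ on we have $M=Ru+O(p^{-3})$. Iterating this identity gives, for $t\ge3p^2$,
\begin{equation}
\frac{p\,M}{m_*}=\sum_{k\ge1}\alpha(1-\alpha)^{k-1}R^ky+o(1).
\label{eq:geo}
\end{equation}
We claim that a comparator can read, with error $o(1)$, the variable
\begin{equation}
Z(t)=\int_0^\infty\rho e^{-\rho s}\,y(t-s)\,ds,\qquad\rho=\alpha/\bar R.
\label{eq:Z}
\end{equation}

In the fully asymmetric case $R=S^n$. We give the main comparators precision $\max(n,\lceil4\log p\rceil)$ and let them read $n^{-1}\sum_{l<n}S^lM$. By (\ref{eq:geo}), the term $S^jy$ then has weight $(\alpha/n)(1-\alpha)^{\lfloor j/n\rfloor-1}$ for $j\ge n$. These weights are within $O(\alpha)$, in total variation, of the geometric law with parameter $\rho$. A geometric sum of exponential delays is exponential. For unit delays the discretization error is $O(\rho)$.

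In the almost symmetric case the main comparators have precision $\lceil4\log p\rceil$ and read $M$ itself. By the local limit theorem, $R^k$ approaches in total variation a Gaussian of mean $k\bar R$ and width of order $\sqrt k$, discretized for parallel updates. For $k$ of order $1/\alpha$, this width is large compared with $\bar R$ and small compared with $1/\alpha$. The kernel in (\ref{eq:geo}) is therefore within $o(1)$ in total variation of the exponential kernel, likewise discretized. This proves the claim.

From now on we measure time in units of $p\bar R$, and begin after the physical time $4p^2$. The variable (\ref{eq:Z}) obeys exactly $\dot Z=y-Z$ or $\dot Z=\gamma(y-Z)$. We have $|y|\le1+\eta$ and $|Z|\le1+2\eta$.

Say that a comparator \emph{shows} $\pm1$ when $\pm y\ge1-\eta$. Let $U$ be an affine combination, with fixed coefficients, of variables $y$, $Z$ and $c$. Take the comparator signal to be a fixed small multiple of $U/p$, up to the reading errors above. Then
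\begin{equation}
\pm U\ge\eta\ \text{ on }[t-\tau,t]\quad\Longrightarrow\quad y\text{ shows }\pm1\text{ at time }t,
\label{eq:rule}
\end{equation}
where $\tau=O(p^{-1}\log^2p)$. We denote this comparator by $y=[U]$.

The gate $[y_1+y_2-1]$ is an AND. It shows $-1$ as soon as one input has shown $-1$ for a time $\tau$, whatever the other input does. Negation is a change of sign, and trees of gates $[y]$ provide fan-out. All the Boolean logic below settles within a time $\sqrt p\,\tau=o(1)$.

\subsection{Memory and clock}

A \emph{latch} has two write lines $y^+$ and $y^-$ and its own control $c$:
\[
y=[\,Z+y^+-y^-+c/100\,],\qquad\dot Z=y-Z.
\]
It \emph{stores} $\pm1$ when $\pm Z\ge1/2$. We say that its control \emph{helps} on $[t,t+3]$ if $c\ge m_*/2$ on $[t+o(1),t+3]$ when $Z(t)\ge0$, and $c\le-m_*/2$ there when $Z(t)<0$.

\begin{lemma}\label{lem:latch}
The following statements and their mirror images hold.

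(i) A latch that stores $+1$ keeps storing and showing it as long as $y^-$ has shown $-1$ during the preceding time $\tau$.

(ii) If $y^+$ shows $+1$ and $y^-$ shows $-1$ for three time units, the latch then stores $+1$.

(iii) If both lines show $-1$ and the control helps on $[t,t+3]$, the latch stores a value at time $t+3$.
\end{lemma}

\begin{proof}
Note that $|\dot Z|\le3$. In (i), $U\ge Z-2\eta-0.01$. By (\ref{eq:rule}), $y\ge1-\eta$ whenever $Z\ge0.4$, so $Z$ cannot fall below $1/2$.

In (ii), $U\ge0.9$. Hence $y\ge1-\eta$ for at least two time units, which brings $Z$ above $1/2$.

In (iii), suppose $Z(t)\ge0$. Once the control acts, $U\ge Z+48\eta$. A time $\tau$ later, $y\ge1-\eta$ whenever $Z\ge-25\eta$. By then $Z$ has moved by only $o(1)$. It therefore increases, and exceeds $1/2$ by time $t+3$.
\end{proof}

The \emph{clock} is a relaxation oscillator, also with its own control:
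\[
y=[\,G+c/100\,],\qquad G=Z-2V,\qquad\dot Z=y-Z,\qquad\dot V=\gamma(y-V).
\]
Helping is defined as before, with $G$ in place of $Z$. Let $\mathcal B$ be the box $|G|<0.1$, $|V|<0.4$.

\begin{lemma}\label{lem:clock}
If the control helps on $[t,t+3]$, the clock is outside $\mathcal B$ at some time in that interval. Once it has been outside $\mathcal B$, it runs from then on, whatever the control does. More precisely, after at most one incomplete sweep, $V$ crosses $[-0.39,0.39]$ monotonically, alternately upwards and downwards, and stays outside this interval between sweeps. Each sweep and each pause lasts at most $3/\gamma$.
\end{lemma}

\begin{proof}
We have $|\dot G|\le3$. If $y\ge1-\eta$, $G\le0.1$ and $V\le0.4$, then
\begin{equation}
\dot G=y-G-2V-2\gamma(y-V)\ge0.09.
\label{eq:G}
\end{equation}
The first statement follows from this as in Lemma~\ref{lem:latch}(iii).

Suppose that $G\ge0.1$ and $V\le0.4$. Whenever $G\ge0.05$, (\ref{eq:rule}) gives $y\ge1-\eta$ for every control. By (\ref{eq:G}), $G$ stays at least $0.1$. Meanwhile $\dot V\ge\gamma/2$, until $V=0.4$. This is an upward sweep.

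Suppose next that $V\ge0.4$ and $G>-0.1$. We use
\[
\frac{d}{dt}(V-\gamma Z)=\gamma(G+V),
\]
which holds whatever $y$ does. While $G>-0.1$, it keeps $V\ge0.39$ and makes $V-\gamma Z$ grow at a rate of at least $\gamma/4$. Since $V-\gamma Z\le1.01$, the variable $G$ reaches $-0.1$ within a time $3/\gamma$. A downward sweep then begins. These two cases and their mirror images cover the complement of $\mathcal B$.
\end{proof}

\subsection{The computer}

Define two clock phases $\varphi_\pm=[\pm V-0.2]$, and take two banks of $q$ latches. The first bank has phase $\varphi_-$, and its data are the outputs of the second bank. The second bank has phase $\varphi_+$, and its data are $F$ applied to the outputs of the first. For every latch, $y^+$ is the AND of its phase and its datum, and $y^-$ is the AND of its phase and its negated datum.

Call a time \emph{ready} if $V$ passes through zero during a complete upward sweep, while all latches of the first bank store values. Let $x$ be the stored word. Since $|\dot V|\le3\gamma$, it takes $V$ at least $60$ time units to move from $0$ to $0.19$, or from $0.21$ to $0.39$.

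Until $V$ next falls to $-0.19$, the phase $\varphi_-$ shows $-1$, so the first bank keeps $x$. The data of the second bank therefore show $F(x)$ after a time $o(1)$. While $V\ge0.21$ the second bank acquires $F(x)$, by Lemma~\ref{lem:latch}(ii). It keeps this word by Lemma~\ref{lem:latch}(i). Indeed, each opposing write line shows $-1$, first because of its datum and then because of $\varphi_+$, and these two periods overlap. In the same way the first bank acquires $F(x)$ during the next half period.

Thus a ready time with word $x$ is followed, within a time $12/\gamma$, by a ready time with word $F(x)$. After $2^{q+2}$ periods, the opposing write line of the first latch in each bank shows $-1$ permanently. From then on, the first latch of the first bank shows $v_*$ at all times. We call its comparator output the \emph{answer register}. None of this depends on the controls.

\subsection{The stationary state}

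It remains to show that a ready time occurs long before the first fault. By (\ref{eq:rel}), and by Lemma~\ref{lem:conc} for the constant registers, the probability of a fault per unit of physical time is at most $p\exp(-p^{-C_0}K)$. The integer $C_0$ does not depend on the precision of the controls.

Give each control its own source, in zero field, and set
\[
K/K_0=p^{C_0+3}.
\]
The controls have precision $\ell=\lceil2(C_0+3)\log p\rceil$. Finally, let $K$ be a sufficiently large fixed even power of $p$. Then Proposition~\ref{prop} applies, $K_0\ge p$, and the failure probability in (\ref{eq:rel}) is at most $e^{-p}$ for the controls as well. The network has size polynomial in $p$. In the fully asymmetric case its girth is at least $4\log p$, which is of order $\log N$.

Divide time into \emph{trials} of length $18/\gamma$, and each trial into intervals of length $3$, with endpoints rounded to integer physical times. Suppose that there is no fault and that all controls help on all intervals of some trial. By Lemma~\ref{lem:clock}, $V$ passes through zero on a complete upward sweep during that trial. In the preceding $50$ time units, all write lines of the first bank show $-1$. By Lemma~\ref{lem:latch}(iii) and (i), that passage is a ready time.

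To bound the probability of such a trial, consider a steered process. At the start of each interval, it sets the field on each source to $+\infty$ or $-\infty$, according to the sign of the corresponding $Z$ or $G$. Nothing else is changed. After two units of physical time, the source magnetization has that sign and modulus at least $1/2$, except with probability $e^{-cK_0}$. It stays so for the rest of the interval. The signal of the control is then at least $e^{-\ell}$ in modulus. By reliability, and for any history before the trial, all controls help on all intervals with steered probability at least $1/2$.

Over an interval of physical length $T$, the path of a steered source spin has a likelihood ratio of at most $2e^{T}$ relative to a free one. All other transition rules agree. There are at most $\sqrt p$ sources, and a trial has physical length $O(p\log p)$. The total likelihood ratio is therefore at most $\exp(p^2K_0)$. Hence in the true dynamics, given any history, all controls help throughout a trial with probability at least $\frac12\exp(-p^2K_0)$.

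\begin{proof}[Proof of Theorems~\ref{th:A}(b) and~\ref{th:S}(b)]
Run the stationary process for $\lceil\exp(2p^2K_0)\rceil$ trials, and then for a further time $2^{q+2}\cdot12/\gamma$. With probability $1-o(1)$, all controls help throughout some trial. The total physical time is at most $\exp(3p^2K_0)$, so the probability of any fault is at most
\[
p\,\exp(3p^2K_0-p^3K_0)=o(1).
\]
At the final time, the answer register thus satisfies $v_*M\ge(1-\eta)m_*$ with probability $1-o(1)$. The configuration at that time has law $P_{\rm st}$. This proves hardness for any gap $g\le m_*/2$, and $m_*$ is bounded below in terms of $d$ and $\beta$.

For membership in PSPACE, note that both outcomes of every update have probability at least $e^{-{\rm poly}(N)}$. The chain therefore mixes within $e^{{\rm poly}(N)}$ steps. It can be simulated for that long, with sufficient accuracy, in randomized polynomial space, and this class equals PSPACE~\cite{bcp}.
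\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The answer register has sign $v_*$ with probability $1-o(1)$ under $P_{\rm st}$, and hence also under the measure proportional to $W$. By Stockmeyer's theorem~\cite{stock}, a sum of efficiently computable nonnegative weights can be approximated within a factor $2$ in $\mathrm{BPP}^{\mathrm{NP}}$. Applying this to each of the two signs determines $v_*$.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:concl}

On fully asymmetric networks of large degree and girth, the dynamic cavity method is accurate down to the critical temperature of the directed Bethe lattice. Below that temperature no polynomial-time method is accurate on all such networks, unless P $=$ PSPACE. Ordinary BP has the same status on almost symmetric networks of any degree $d\ge3$. Equilibrium magnetizations can always be estimated with the help of an NP oracle. The step from there to PSPACE is caused by the loss of detailed balance, and an arbitrarily weak long-ranged violation suffices.

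Several questions remain. We have not computed $d_0$, and for $3\le d<d_0$ a window is left open; for $d=3$ it runs from $\beta\approx0.441$ to $\beta\approx0.475$. We have not treated the critical points themselves, or networks with a prescribed intermediate fraction of reciprocal links. We do not know whether short loops can make the problem hard for some $\beta<\beta_c(d)$. Nor do we know whether the perturbation in Theorem~\ref{th:S}(b) can be confined to the edges of a graph of degree $d$.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
Drop the index $i$. By changing signs and adding zero couplings, we may assume that there are $d$ inputs, with $b_j=\beta J_{ij}\in[0,\beta]$. Expectations are over independent spins with means $x_j$. Let $\Gamma$ be the left side of (\ref{eq:contr}) divided by $\sqrt{1-\Phi^2}$.

\emph{Large $d$.} Let $d\beta\le2$. All implied constants below are absolute. With $\zeta$ uniform on $[-1,1]$, put
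\[
T=\tanh\Big(\beta\theta+\sum_jb_jx_j\Big),\quad \xi_j=b_j(\sigma_j-x_j),\quad X=\sum_j\xi_j,\quad X_j=X-\xi_j+b_j(\zeta-x_j).
\]
Let $\omega(s)=\cosh s+T\sinh s$. The addition formulas give
\[
\partial_j\Phi=b_j(1-T^2)A_j,\qquad 1-\Phi^2=(1-T^2)B_+B_-,
\]
where
\[
A_j=\E\,\omega(X_j)^{-2},\qquad B_\pm=\E\,\frac{e^{\pm X}}{\omega(X)} .
\]
Regard $A_j$ and $B_\pm$ as functions of the independent variables $T$, $x$ and $b$. We have $|X|,|X_j|\le4$. The integrands are smooth in $(T,s)\in[-1,1]\times[-4,4]$, and they equal $1$ at $s=0$. For any smooth $f$,
\[
\E f(s+\xi_l)=f(s)+b_l^2\int_0^1(1-t)\,\E\big[(\sigma_l-x_l)^2f''(s+t\xi_l)\big]\,dt .
\]
This gives the following rules.
\begin{itemize}
\item Differentiating once or twice in $x_l$ produces a factor $O(\beta^2)$, and differentiating in $b_l$ produces $O(\beta)$. The factors for different $l$ multiply.
\item For the index $l=j$ in $A_j$, these factors are instead $O(\beta)$ and $O(1)$.
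\item The functions $A_j-1$ and $B_\pm-1$ are $O(\beta)$, as are their first two derivatives in $T$. This is because $X$ and $X_j$ have first and second moments $O(\beta)$.
\end{itemize}

Define $e_j\in[0,1]$ by $b_j\sqrt{1-x_j^2}=\beta(1-e_j)$. Then $x_j^2\le2e_j$ and $\beta-b_j\le\beta e_j$. Let $\bar e$ be the mean of the $e_j$, and put $Q=T^2+\bar e$. By Cauchy--Schwarz, $\beta\sum_l|x_l|=O(\sqrt Q)$.

Consider the line $t\mapsto(tT,tx,b)$, $|t|\le1$. By the rules above, $B_\pm$ has first derivative $O(\beta\sqrt Q)$ and second derivative $O(\beta Q)$ along it, and $A_j$ has second derivative $O(\beta(Q+e_j))$. Both $A_j$ and $B_+B_-$ are even in $t$, so they have no linear term. At $t=0$ we have $B_+=B_-=1$. At $t=0$, raising all the $b_l$ to $\beta$ changes $A_j$ by $O(\beta(\bar e+e_j))$, and makes it equal to $\lambda/(d\beta)=1+O(\beta)$. Therefore
\[
A_j=\frac{\lambda}{d\beta}+O\big(\beta(Q+e_j)\big),\qquad B_+B_-=1+O(\beta Q).
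\]
It follows that
\[
\Gamma=\beta\sqrt{\frac{1-T^2}{B_+B_-}}\ \sum_j(1-e_j)A_j\le\lambda\exp\Big(-\frac{T^2}{2}-\bar e+O(\beta Q)\Big).
\]
Since $\beta\le2/d$, this is at most $\lambda$ once $d$ exceeds an absolute constant.

\emph{Any $d$.} Write $\beta h=s_j+b_j\sigma_j$. The arithmetic--geometric mean inequality gives
\[
\sqrt{1-x_j^2}\;\partial_j\Phi=\frac{\sinh2b_j}{2}\,\E\,\frac{\sqrt{1-x_j^2}}{\cosh(s_j+b_j)\cosh(s_j-b_j)}\le\frac{\sinh2\beta}{2}\,\big(1-\E\tanh^2\beta h\big).
\]
Bessel's inequality, followed by Cauchy--Schwarz, gives
\[
\E\tanh^2\beta h\ge\Phi^2+\sum_j(1-x_j^2)(\partial_j\Phi)^2\ge\Phi^2+(1-\Phi^2)\Gamma^2/d .
\]
Summing the first estimate over $j$ yields $2\Gamma\le(d-\Gamma^2)\sinh2\beta$. The positive root of the corresponding equation is less than $1$ when $(d-1)\sinh2\beta<2$.
\end{proof}

\begin{lemma}\label{lem:conc}
Consider a network with in-degrees and out-degrees at most $d$ and arbitrary, possibly infinite, fields. Start it from any configuration. Let $M$ be the magnetization of a set of $k$ spins, and let $D\ge1$ and $0<\varepsilon\le1$. Then
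\[
\Pr\Big(\sup_{t\le D}|M(t)-\E M(t)|>\varepsilon\Big)\le\frac{CD}{\varepsilon}\exp\big(-e^{-CD}\varepsilon^2k\big).
\]
\end{lemma}

\begin{proof}
Fix $t\le D$, and let $f_s(\sigma)=\E[M(t)\mid\sigma(s)=\sigma]$. Let $o_j$ be the largest change in $f_s$ caused by flipping spin $j$. Under common update variables, a disagreement spreads only along links. Counting directed paths gives $o_j\le e^{CD}/k$ and $\sum_jo_j\le e^{CD}$. Hence $\sum_jo_j^2\le e^{2CD}/k$.

The process $f_s(\sigma(s))$ is a martingale. For $|a|\le e^{-CD}k$ we obtain
\[
\log\E\,e^{a(M(t)-\E M(t))}\le a^2De^{2CD}/k .
\]
For parallel updates this is the bounded differences inequality, applied at each step. For sequential updates it follows from $e^z-1-z\le z^2$ for $|z|\le1$, since each spin flips at rate at most one. Markov's inequality now gives the estimate at a fixed time, and a union bound finishes the parallel case.

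In the sequential case, use a grid of spacing $\varepsilon/20$. The mean $\E M$ is $2$-Lipschitz in time. The number of updates of the $k$ spins in one grid cell exceeds $\varepsilon k/10$ with probability at most $e^{-c\varepsilon k}$. A union bound over the cells completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{weitz} D. Weitz, Proc. STOC 2006, p. 140.
\bibitem{sst} A. Sinclair, P. Srivastava and M. Thurley, J. Stat. Phys. \textbf{155}, 666 (2014).
\bibitem{sly} A. Sly, Proc. FOCS 2010, p. 287; arXiv:1005.5584.
\bibitem{slysun} A. Sly and N. Sun, Ann. Probab. \textbf{42}, 2383 (2014).
\bibitem{gsv} A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda, Combin. Probab. Comput. \textbf{25}, 500 (2016).
\bibitem{neri} I. Neri and D. Boll\'e, J. Stat. Mech. P08009 (2009); arXiv:0905.3260.
\bibitem{am} E. Aurell and H. Mahmoudi, \emph{A message-passing scheme for non-equilibrium stationary states}, arXiv:1012.3388.
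\bibitem{dgz} B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. \textbf{4}, 167 (1987).
\bibitem{hatchett} J. P. L. Hatchett, B. Wemmenhove, I. P\'erez Castillo, T. Nikoletopoulos, N. S. Skantzos and A. C. C. Coolen, J. Phys. A \textbf{37}, 6201 (2004).
\bibitem{kanoria} Y. Kanoria and A. Montanari, Ann. Appl. Probab. \textbf{21}, 1694 (2011).
\bibitem{metz} F. L. Metz and I. P\'erez Castillo, arXiv:2606.08689.
\bibitem{godreche} C. Godr\`eche and A. J. Bray, J. Stat. Mech. P12016 (2009); arXiv:0911.4011.
\bibitem{mozeika} A. Mozeika, D. Saad and J. Raymond, arXiv:1003.3806.
\bibitem{vn} J. von Neumann, in \emph{Automata Studies} (Princeton University Press, 1956), p. 43.
\bibitem{pipp} N. Pippenger, Proc. FOCS 1985, p. 30.
\bibitem{hw} B. Hajek and T. Weller, IEEE Trans. Inf. Theory \textbf{37}, 388 (1991).
\bibitem{es} W. Evans and L. J. Schulman, IEEE Trans. Inf. Theory \textbf{49}, 3094 (2003).
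\bibitem{gacs} P. G\'acs, J. Stat. Phys. \textbf{103}, 45 (2001).
\bibitem{bbm} N. Bhatnagar, A. Bogdanov and E. Mossel, arXiv:1007.0089.
\bibitem{brs} M. Braverman, C. Rojas and J. Schneider, arXiv:1508.05372.
\bibitem{peretto} P. Peretto, Biol. Cybern. \textbf{50}, 51 (1984).
\bibitem{three} E. Aurell and H. Mahmoudi, \emph{Three lemmas on the dynamic cavity method}, arXiv:1104.0649.
\bibitem{hlw} S. Hoory, N. Linial and A. Wigderson, Bull. Amer. Math. Soc. \textbf{43}, 439 (2006).
\bibitem{erdos} P. Erd\H{o}s and H. Sachs, Wiss. Z. Univ. Halle, Math.-Nat. \textbf{12}, 251 (1963).
\bibitem{ghs} R. B. Griffiths, C. A. Hurst and S. Sherman, J. Math. Phys. \textbf{11}, 790 (1970).
\bibitem{griffiths} R. B. Griffiths, J. Math. Phys. \textbf{8}, 478 and 484 (1967).
\bibitem{bcp} A. Borodin, S. Cook and N. Pippenger, Inf. Control \textbf{58}, 113 (1983).
\bibitem{stock} L. Stockmeyer, Proc. STOC 1983, p. 118.
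\end{thebibliography}

\end{document}
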